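# Static-arbitrage bounds from random basket smiles converge to moment bounds in large Black–Scholes markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limits of the sharp upper and lower static-arbitrage bounds on a diversified basket option as the number $n$ of assets grows. The given prices are those of calls, at all strikes, on every asset and on $r$ baskets with independent Gaussian weights. They come from a Black–Scholes model with bounded log-means and a covariance spectrum bounded above and below. Let $N_k=\binom{n+k-1}{k}$. For fixed $k\ge1$ and $\epsilon>0$, if $N_k\le r\le(1-\epsilon)N_{k+1}$, then both bounds converge in probability to the one-dimensional semiparametric bounds given $k$ moments. Thus the bounds are constant between sharp thresholds, and at the money their limits are Gauss–Hermite quadrature values. In particular, the lower bound tends to the intrinsic value until about $n^4/24$ baskets are quoted. We also show that, for a random target basket, no choice of $o(n^{k+1})$ quoted baskets improves asymptotically on the $k$-moment bounds.

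## 1 Introduction

We study the range of arbitrage-free prices of a European basket option when options on other baskets, with the same maturity, are quoted. The endpoints of this range are the *static-arbitrage bounds*. The upper bound can be described through the cheapest super-replicating portfolio of quoted options, or through the asset price distributions that reproduce the quotes. Our question is how much the quotes reveal when the number of assets is large.

Peña, Vera, and Zuluaga [18] reduce both bounds to linear programs, which are in general very large unless there are few assets or few quotes. The general problem is NP-hard [1]. Relaxations and numerical methods appear in [5, 8, 16]. The closed-form results known to us concern quotes on single assets [5, 9, 10, 18]. Lim and Zhang [13] recently obtained minimax rates for recovering the pricing distribution from random basket quotes, with the number of assets fixed. A separate literature bounds option prices given finitely many *moments* [1, 3, 15, 19]. The two kinds of bounds are compared numerically, as competitors, in [18, Table 1].

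We show that they coincide in the limit of a large market. Suppose that prices come from a well-conditioned Black–Scholes model, that the target basket is diversified, and that all strikes are quoted on the assets and on $r$ baskets with independent Gaussian weights. It is elementary that $N_k=\binom{n+k-1}{k}$ such baskets determine the moments of order at most $k$ (see, e.g., [2]). We prove that the quotes impose asymptotically no other restriction on the target's price, for all $r$ up to $(1-\epsilon)N_{k+1}$ (Theorem 1). For a random target, choosing the quoted baskets by design cannot improve the order $n^{k+1}$ (Theorem 2). The limits have closed forms at the money, where the upper and lower bounds improve alternately (Proposition 4).

The main task is to construct a *nonnegative* density that matches *exactly* the infinitely many quotes and changes the law of the target. We draw on several earlier ideas. A homogeneous polynomial that vanishes on given directions yields perturbations invisible in those directions [14]. Distributions that match Gaussian moments along a hidden direction are used in [6]. Our asymptotic calculus follows the Malliavin approach to normal approximation [4, 17].

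The closest result in spirit is the staircase of Ghorbani, Mei, Misiakiewicz, and Montanari [7]. They show that between $n^{k+\epsilon}$ and $n^{k+1-\epsilon}$ random ridge functions, with a common profile, fit in mean square what polynomials of degree $k$ fit. Here each direction carries arbitrary profiles, and a hedge must dominate the payoff everywhere, so mean-square estimates do not decide the problem. Moreover, our plateau extends through the regime in which $r$ is proportional to $N_{k+1}$.

The paper is organized as follows. Section 2 states the results and computes the limits. Section 3 constructs the distributions and proves the two main theorems. Section 4 tabulates some values of the limits.

## 2 Static-arbitrage bounds via moment bounds

The interest rate is zero. Let $x$ be a standard normal vector in $\mathbf R^n$, and let $\mathbb E$ denote expectation over $x$. The given prices are those of the model

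$$S_i=\exp\big(\mu_i+(\Gamma x)_i\big),\qquad \Gamma=\Sigma^{1/2},\qquad |\mu_i|\le C_0,\qquad C_0^{-1}I\preceq\Sigma\preceq C_0I. \tag{1}$$

Here $\mu$ and $\Sigma$ depend on $n$, but $C_0$ does not. Put $f_i=\mathbb ES_i$. The inequalities $|\mathbb E\nabla F|^2\le\operatorname{Var}F\le\mathbb E|\nabla F|^2$, the second being Poincaré's, show that $\operatorname{Var}(w\cdot S)$ is comparable to $|w|^2$, uniformly in $n$.

We scale the target weights $w$ so that $X=w\cdot(S-f)$ has variance one. The target is *diversified* if

$$\max_i|w_i|+\max_i|\operatorname{Cov}(X,\log S_i)|\to0. \tag{2}$$

Since $\operatorname{Cov}(X,\log S_i)=\sum_j\Sigma_{ij}w_jf_j$, the equally weighted index is diversified whenever the absolute row sums of $\Sigma$ are bounded.

The payoff is $\phi(X)$, for a fixed Lipschitz function $\phi$. A call struck $\kappa$ standard deviations above the forward corresponds to $\phi_\kappa(y)=(y-\kappa)^+$.

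Calls at all strikes are quoted on each $S_i$ and on baskets $w^j\cdot S$, $j=1,\dots,r$. The upper bound problem is

$$\begin{array}{ll}\sup\limits_\pi&\mathbb E_\pi[\phi(X)]\\ \text{s.t.}&\text{each }S_i\text{ and each }w^j\cdot S\text{ has the same law under }\pi\text{ as under (1)}\\&\pi\text{ a distribution in }\mathbf R^n_+.\end{array}\tag{U}$$

Its dual is

$$\begin{array}{ll}\inf\limits_\Phi&\mathbb E[\Phi(S)]\\ \text{s.t.}&\Phi(s)\ge\phi(w\cdot(s-f))\ \text{ for all }s\in\mathbf R^n_+\\&\Phi\text{ the payoff of a finite portfolio of cash and quoted calls.}\end{array}\tag{DU}$$

Let $U_n(\phi)$ be the value of (DU), and let $L_n(\phi)=-U_n(-\phi)$ be the corresponding lower bound. We shall bound (U) from below and (DU) from above. By weak duality, Theorems 1 and 2 therefore hold for either formulation.

Let $Z$ be standard normal. The semiparametric bounds of order $k$ are

$$\overline m_k(\phi)=\inf\{\mathbb E\,p(Z):p\text{ a polynomial},\ \deg p\le k,\ p\ge\phi\text{ on }\mathbf R\},\qquad \underline m_k(\phi)=-\overline m_k(-\phi),$$

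with $\inf\emptyset=\infty$. Equivalently, they are the supremum and infimum of $\int\phi\,d\nu$ over the laws $\nu$ that share their first $k$ moments with $Z$ [12].

### 2.1 Random baskets

**Theorem 1** *Fix $k\ge1$ and $\epsilon>0$. Assume (1), and let the target be deterministic and diversified. Let $w^1,\dots,w^r$ be independent standard normal vectors, with*

$$N_k\le r\le(1-\epsilon)N_{k+1}.$$

*Then, for every Lipschitz $\phi$,*

$$U_n(\phi)\to\overline m_k(\phi)\quad\text{and}\quad L_n(\phi)\to\underline m_k(\phi)$$

*in probability as $n\to\infty$. Infinite limits are allowed.*

### 2.2 Arbitrary baskets

**Theorem 2** *Fix $k\ge1$ and assume (1). Let $w^1,\dots,w^r$ be any deterministic vectors, with $r=o(n^{k+1})$. Let the target have a uniformly random direction, and let $\phi$ be Lipschitz. For any real $t<\overline m_k(\phi)$ and $t'>\underline m_k(\phi)$, the probability that $U_n(\phi)>t$ and $L_n(\phi)<t'$ tends to one.*

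Assumption (1) excludes a dominant market factor. With such factors, a gap still remains.

**Corollary 3** *Replace $\mu$ in (1) by $\mu+\Lambda F$, where $F$ is an independent standard normal vector of fixed dimension and $\Lambda$ has uniformly bounded entries. Quote any deterministic family of at most $n^k$ baskets, with $k$ fixed. Let $\tilde w\sim N(0,I/n)$, and let $\Delta_n$ be the difference between the super- and sub-replication prices of the at-the-money call on $\tilde w\cdot S$. Then*

$$\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P(\Delta_n<\tau)=0.$$

*Proof.* We may take $k\ge2$. Let $\gamma$ be the standard normal density. For small $\psi\in C_c^\infty$, the densities $\gamma\pm\psi^{(k+1)}$ have the same first $k$ moments. Since $\phi_\kappa$ is not a polynomial, they price it differently for some $\psi$. Thus $\overline m_k(\phi_\kappa)>\underline m_k(\phi_\kappa)$. All the bounds are 1-Lipschitz in $\kappa$, so Theorem 2 holds uniformly for $\kappa$ in compact sets.

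The cost of a hedge is the average of its conditional costs given $F$. Hence $\Delta_n$ is at least the average of the conditional gaps, which are nonnegative. For $|F|\le1$, the conditional model satisfies (1) with a common constant. The payoff is then $\sigma\phi_\kappa(X)$, with $\sigma$ comparable to $|\tilde w|$ and $\kappa$ bounded in probability, uniformly in $F$.

So for each $\eta>0$ there is $\tau>0$ such that each of these conditional gaps exceeds $\tau$ with probability at least $1-\eta-o(1)$. By Fubini's theorem and Markov's inequality, $\Delta_n\ge\frac\tau2\mathbb P(|F|\le1)$ with probability at least $1-2\eta-o(1)$. □

### 2.3 Upper versus lower bounds

Let $Q_m$ be the value that the $m$-point Gauss quadrature rule for $N(0,1)$ assigns to $\phi_0$. The next statement is an instance of the classical theory in [12].

**Proposition 4** *Let $k\ge1$.*

**(i)** *If $2m-2\le k\le2m+1$, then $\overline m_k(\phi_0)=Q_m$ for even $m$, and $\underline m_k(\phi_0)=Q_m$ for odd $m$.*

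**(ii)** *For $k\le3$, $\underline m_k(\phi_\kappa)=(-\kappa)^+$. For $k=2,3$, $\overline m_k(\phi_\kappa)=\frac12(\sqrt{1+\kappa^2}-\kappa)$. Also $\overline m_1(\phi_\kappa)=\infty$.*

*Proof.* (i) Let $P$, of degree at most $m-1$, interpolate $\sqrt t$ at the squares of the nodes, doubly at the positive ones. The $m$-th derivative of $\sqrt t$ has sign $(-1)^{m-1}$. By the remainder formula, $(y+P(y^2))/2$ lies above $y^+$ for even $m$, and below it for odd $m$. The rule is exact up to degree $2m-1$, so this polynomial has mean $Q_m$.

Conversely, a majorant of $y^+$ of degree at most $2m+1$ has degree at most $2m$ and a nonnegative coefficient of $y^{2m}$. The rule underestimates $\mathbb EZ^{2m}$, so the majorant has mean at least $Q_m$. For minorants the signs are reversed.

(ii) A minorant of degree at most three is concave, so its mean is at most $\phi_\kappa(0)$. One of the minorants $0$ and $y-\kappa$ attains this value.

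A majorant of degree at most three is quadratic. With $a=\sqrt{1+\kappa^2}$, the majorant $(y-\kappa+a)^2/4a$ has mean $(a-\kappa)/2$. It touches $\phi_\kappa$ at the points $\kappa\pm a$, which support a law of mean zero and variance one. Hence it is optimal. □

## 3 Distributions that replicate the given prices

All objects in this section depend on $n$. Unless stated otherwise, constants $C$ do not.

### 3.1 Tame, negligible and diffuse fields

A *field* is a sequence of smooth tensor-valued functions of $x$, of fixed order, with indices in $\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm.

The gradient $\nabla$ adds an index. Its Gaussian adjoint $\delta A=\sum_i(x_i-\partial_i)A_{i\cdots}$ removes one. A *flattening* of a tensor is a matrix obtained by dividing its indices into two nonempty groups. For $A$ of order at least two, let $[A]$ be the largest operator norm of a flattening. A field $A$ is

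- *tame* if $\mathbb E|\nabla^lA|^2\le C^{l+1}$ for some $C\ge1$ and all $l\ge0$ and $n$;
- *negligible* if it is tame and $\mathbb E|A|^2\to0$;
- *diffuse* if it is tame and $[\nabla^lA]\to0$ in probability whenever $\nabla^lA$ has order at least two.

We use two standard facts about the Hermite expansion $F=\sum_aF^{[a]}$ [11]. *Hypercontractivity* states that $\|F\|_p^2\le\sum_a(p-1)^a\|F^{[a]}\|_2^2$ for $p\ge2$. Next, $a!F^{[a]}$ is the Hermite polynomial whose coefficient tensor is the *kernel* $\hat F_a=\mathbb E\nabla^aF$. *Wick's formula* states that the mean of a product of such polynomials is the sum, over pairings of kernel indices with no pair inside one factor, of the corresponding contractions.

**Lemma 5** **(i)** *If $A$ is tame, then $\sum_I\|A_I\|_p^2$ and $\||A|\|_p$ are bounded for each finite $p\ge2$. In particular, a tame field that tends to zero in probability is negligible.*

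**(ii)** *Tameness and negligibility are preserved by sums, by $\nabla$ and $\delta$, by uniformly bounded linear maps independent of $x$, and by the scalings $A_{i\cdots}\mapsto S_i^{\pm1}A_{i\cdots}$.*

**(iii)** *A product of two tame fields, with any contractions between the factors, is tame. It is negligible if one factor is.*

*Proof.* Parseval's identity gives $\mathbb E|\nabla^lA|^2=\sum_a|\hat A_{a+l}|^2/a!$. So tameness amounts to a bound $|\hat A_a|\le C^{a+1}$, and negligibility adds that each kernel tends to zero. Hypercontractivity gives

$$\sum_I\|(\nabla^lA)_I\|_p^2\le\sum_a\frac{(p-1)^a}{a!}|\hat A_{a+l}|^2\le C_p^{\,l+1}. \tag{3}$$

For negligible $A$, the middle sum tends to zero by dominated convergence. With Minkowski's inequality, (3) proves (i).

The kernels of $\nabla A$ are kernels of $A$. The $a$-th kernel of $\delta A$ is a sum of $a$ index permutations of $\hat A_{a-1}$. This settles $\nabla$ and $\delta$. Sums and linear maps are immediate. Scalings and products follow from Leibniz's rule, Hölder's inequality and (3) with $p=4$, using $|\nabla^lS_i^{\pm1}|\le C_0^{l/2}S_i^{\pm1}$. □

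In particular, negligible fields are diffuse.

**Lemma 6** **(i)** *Diffuseness is preserved by sums, by $\nabla$ and $\delta$, and by applying to one index a constant matrix of uniformly bounded operator norm.*

**(ii)** *In order at least two, it is also preserved by duplicating an index, $A_{i\cdots}\mapsto 1_{i=i'}A_{i\cdots}$, and by the scalings in Lemma 5.*

**(iii)** *If $A,A'$ are diffuse of the same positive order, then $\langle A,A'\rangle-\mathbb E\langle A,A'\rangle$ is negligible.*

*Proof.* (i) Only $\delta$ needs an argument. By the description of its kernels above, it suffices to show that a tame field is diffuse if and only if $[\hat A_a]\to0$ for every kernel of order at least two. Necessity follows from Jensen's inequality and uniform integrability.

For sufficiency, derivatives inherit the kernel condition, and the Hermite tails of a tame field are uniformly small in $L^2$. So we need only treat a flattening $F$ of one Hermite component, with kernel $K$. By Wick's formula, $\mathbb E\operatorname{tr}(FF^{\rm T}FF^{\rm T})$ is a fixed linear combination of complete contractions of four copies of $K$, with no self-contractions. In each one, the first two copies share some, but not all, of their indices. Their contraction has norm at most $[K]|K|$, and that of the other two copies has norm at most $|K|^2$. Hence $\mathbb E\|F\|_{\rm op}^4\le C[K]|K|^3\to0$.

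(ii) After a duplication, a flattening is either an old flattening padded with zeros, or a block-diagonal matrix whose blocks are submatrices of an old flattening. So duplication does not increase $[\cdot]$.

Since $\partial_jS_i^{\pm1}=\pm\Gamma_{ij}S_i^{\pm1}$, each derivative of a scaled field is a sum of terms $S_i^{\pm1}A'_{i\cdots}$ with $A'$ diffuse. The entries with $S_i^{\pm1}\le M$ contribute at most $M[A']$. By Hölder's inequality and Lemma 5(i), the other entries have a total mean square that tends to zero as $M\to\infty$, uniformly in $n$.

(iii) We have $|\nabla\langle A,A'\rangle|\le[\nabla A]|A'|+[\nabla A']|A|$, so this gradient is negligible. Apply Poincaré's inequality. □

The next lemma turns mean-square estimates into uniform ones. This is how we shall obtain nonnegative densities.

**Lemma 7** *Given finitely many negligible fields, there are smooth functions $\chi:\mathbf R^n\to[0,1]$ such that $\mathbb P(\chi=1)\to1$, $\sup|\nabla^l\chi|\to0$ for each $l\ge1$, and the given fields tend to zero uniformly on $\operatorname{supp}\chi$.*

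*Proof.* Let $R$ list the entries of the fields, with tameness constant $C$. Put

$$\Psi=\sum_{l\ge0}(2C)^{-l}|\nabla^lR|^2.$$

For fixed $n$, Sobolev's embedding gives $|\nabla^lR|^2=O(C^l)$ uniformly on each ball, so the series may be differentiated termwise. Leibniz's rule and the Cauchy–Schwarz inequality give $|\nabla^j\Psi|\le2^j(2C)^{j/2}\Psi$. Hence each derivative of $\log\Psi$ of positive order is bounded on $\{\Psi>0\}$, uniformly in $n$.

By dominated convergence, $\mathbb E\Psi\to0$. Choose $\eta\to0$ with $\eta>0$ and $\mathbb E\Psi\le\eta^4$. Let $\vartheta:\mathbf R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. For large $n$ set $\chi=\vartheta(\log\Psi/\log\eta)$, with $\chi=1$ where $\Psi=0$. Then $\chi=1$ on $\{\Psi\le\eta^2\}$, an event of probability at least $1-\eta^2$. On the support of $\chi$ we have $|R|^2\le\eta$. Finally, $|\nabla^l\chi|=O(1/|\log\eta|)$. □

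### 3.2 A vector field for the target basket

Let $J=\operatorname{diag}(S)\Gamma$ be the Jacobian of $x\mapsto S$. Define

$$q_i=\int_0^1e^{t(\Gamma x)_i-t^2\Sigma_{ii}/2}\,dt,\qquad v=\Gamma\,(w_if_iq_i)_{i},\qquad V=Jv,\qquad\partial_v=v\cdot\nabla. \tag{4}$$

Let $\mathcal H_e$ be the space of symmetric tensors of order $e$ that vanish whenever an index is repeated. For a vector $a$, let $a^{(e)}$ be the orthogonal projection of $a^{\otimes e}$ on $\mathcal H_e$.

**Lemma 8** *Assume (1) and (2). Then $\delta v=X$, the fields $X,v,V$ are diffuse, and $\partial_vV$ and $V^{\otimes e}-V^{(e)}$ are negligible. Moreover, $X\to Z$ in law and in all moments.*

*Proof.* Let $\Gamma_i$ be the $i$-th column of $\Gamma$. Applying $\delta$ to $\Gamma_i$ times the integrand in (4) gives the $t$-derivative of that integrand. Thus $\delta(\Gamma_iq_i)=S_i/f_i-1$, and $\delta v=X$.

For $l\ge1$, both $\nabla^lX$ and $\nabla^{l-1}v$ arise by applying $\Gamma$ to each index of a diagonal tensor. Its entries are at most $|w_i|(S_i+f_iq_i)$ in absolute value. The $S_i$ and $q_i$ have uniformly bounded moments, $|w|$ is bounded, and $\sum_iw_i^4\to0$. So $X$ and $v$ are diffuse, and $V$ is tame.

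Put $\zeta=\Gamma v$, so that $V_i=S_i\zeta_i$. We have $\mathbb E\zeta_i=\operatorname{Cov}(X,\log S_i)$ and $\operatorname{Var}\zeta_i\le\mathbb E\|\nabla\zeta\|_{\rm op}^2$. Hence $\max_i\|\zeta_i\|_2\to0$. By Lemma 5(i),

$$\sum_i\mathbb E(\zeta_i^4+V_i^4)\le C\max_i\|\zeta_i\|_2\sum_i\|\zeta_i\|_{12}^3\to0. \tag{5}$$

It follows that $\operatorname{diag}(\zeta)$ is diffuse, because its derivatives are duplications of those of $\zeta$. By Lemma 6, so is $\nabla V=\operatorname{diag}(S)(\nabla\zeta+\operatorname{diag}(\zeta)\Gamma)$. The negligibility claims follow from (5) and

$$|\partial_vV|\le[\nabla V]\,|v|,\qquad|V^{\otimes e}-V^{(e)}|^2\le\binom e2|V|^{2e-4}\sum_iV_i^4\quad(e\ge2).$$

Finally, $\mathbb E\,\partial_vX=\mathbb EX^2=1$, so $\partial_vX-1$ is negligible by Lemma 6(iii). Therefore $\mathbb EX^{a+1}=a\,\mathbb E[X^{a-1}\partial_vX]=a\,\mathbb EX^{a-1}+o(1)$, which is the recursion for normal moments. □

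### 3.3 Proofs of Theorems 1 and 2

Put $d=k+1\ge2$. The proofs rest on Theorem 9 and Lemma 10, which are proved in Section 3.4. The first is a deterministic criterion.

**Theorem 9** *Assume (1) and (2). Suppose that for $e=d,d+1$ there are fields $T_e$ with values in $\mathcal H_e$ such that*

**(a)** *$\langle T_e(x),(w^j)^{\otimes e}\rangle=0$ for all $x$ and $j$;*

**(b)** *$T_d-V^{(d)}$ is diffuse and $T_{d+1}-V^{(d+1)}$ is negligible.*

*Then the lower limit of the value of (U) is at least $\overline m_k(\phi)$.*

For the second, let $D=\dim\mathcal H_d=\binom nd$ and $\lambda_j=1-j/D$. Let $P_j$ be the orthogonal projection of $\mathcal H_d$ on the orthogonal complement of $(w^1)^{(d)},\dots,(w^j)^{(d)}$. Put $\mathcal R=P_r/\lambda_r-I$.

**Lemma 10** *Let the $w^j$ be independent standard normal vectors, with $r\le(1-\epsilon)D$. Let $\Theta$ be a deterministic tensor in $\mathcal H_d\otimes(\mathbf R^n)^{\otimes l}$, and let $\mathcal R$ act on its first $d$ indices. In any flattening that has at least one of these $d$ indices on each side, the expected operator norm of $\mathcal R\Theta$ is at most $Cn^{-1/4}|\Theta|$, where $C$ depends only on $d$ and $\epsilon$.*

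For both theorems it suffices to treat $U_n$. We use the fact that convergence in probability holds if every subsequence has an almost surely convergent further subsequence with the stated limit.

*Proof of Theorem 1.* We first construct hedges, with $n$ fixed. A nonzero form almost surely does not vanish at a new Gaussian vector. Since $r\ge N_k$, almost surely no nonzero form of degree $k$ vanishes at all the $w^j$. Multiplying by a power of a coordinate gives the same conclusion in degrees $1\le l\le k$. Equivalently, the functions $(w^j\cdot s)^l$ span the forms of degree $l$.

Let $p\ge\phi$ have degree at most $k$, and write $p(w\cdot(s-f))=\sum_jp_j(w^j\cdot s)$ with $\deg p_j\le k$. For $t\ge1$, choose continuous piecewise linear functions $\tilde p_j$, constant on each side of $[-t,t]$, with $p_j\le\tilde p_j\le p_j+1/t$ on $[-t,t]$. Consider

$$\Phi(s)=\sum_j\Big(\tilde p_j(w^j\cdot s)+Mt^k\big(|w^j\cdot s|-t+1\big)^+\Big).$$

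This is a finite portfolio, since the zero-strike calls on the assets supply all linear payoffs.

It super-replicates wherever $\sigma:=\max_j|w^j\cdot s|\le t$. Elsewhere $\sum_j\tilde p_j\ge-O(t^k)$, the payoff is $O(\sigma)$ because the $w^j$ span $\mathbf R^n$, and $\sigma\le t(\sigma-t+1)$. So $\Phi$ super-replicates everywhere for some $M$ independent of $t$. As $t\to\infty$, its cost tends to $\mathbb E\,p(X)$, since $S$ has moments of all orders. By Lemma 8, $\limsup U_n\le\overline m_k(\phi)$ almost surely.

For the reverse inequality we verify the hypotheses of Theorem 9. Let $\Pi_e$ be the orthogonal projection on the span of the $(w^j)^{(e)}$. Put

$$T_d=P_rV^{(d)}/\lambda_r,\qquad T_{d+1}=V^{(d+1)}-\Pi_{d+1}V^{(d+1)}.$$

Then (a) holds. Since $N_d/D\to1$, we have $\lambda_r\ge\epsilon/2$ for large $n$. So $\mathcal R$ is uniformly bounded, and both fields are tame.

The law of the baskets is invariant under sign changes and permutations of the coordinates. The mean of $\Pi_{d+1}$ on $\mathcal H_{d+1}$ is therefore a multiple of the identity. By taking traces, the multiple is at most $r/\binom n{d+1}=O(1/n)$. Hence, along a subsequence, $\Pi_{d+1}V^{(d+1)}$ is almost surely negligible.

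It remains to bound the flattenings of $\nabla^l(T_d-V^{(d)})=\mathcal R\nabla^lV^{(d)}$. If a flattening separates the first $d$ indices, apply Lemma 10 at each $x$ and integrate. Along a subsequence, almost surely, all these countably many operator norms tend to zero in $L^1$.

Otherwise, the first $d$ indices are all row indices, say. The norm is then at most a constant times that of the same flattening of $\nabla^l(V^{\otimes d})$. By Leibniz's rule, this is a sum of Kronecker products of derivatives of $V$. In each product, some factor has its own index among the rows and a derivative index among the columns. Its operator norm tends to zero in probability because $V$ is diffuse, and the other factors are bounded in probability. This proves (b). □

*Proof of Theorem 2.* Obtain $w$ by rescaling $\tilde w\sim N(0,I/n)$. With probability tending to one, the scale factor is bounded above and below. The numbers $\tilde w_i$ and $\sum_j\Sigma_{ij}\tilde w_jf_j$ are centered normal with variance $O(1/n)$, so (2) holds in probability.

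Put $T_e=V^{(e)}-\Pi_eV^{\otimes e}$ for $e=d,d+1$, so that (a) holds. By (4), $V=Mw$, where $M=\operatorname{diag}(S)\,\Sigma\operatorname{diag}(f_iq_i)$ does not depend on $w$. Form $M_t$ by capping each $S_i$ and $q_i$ at $t$. Then $\|M_t\|_{\rm op}\le Ct^2$. The mean square of $|(M-M_t)\tilde w|$, over $x$ and $\tilde w$, is $\mathbb E|M-M_t|^2/n$. It tends to zero as $t\to\infty$, uniformly in $n$, because $|\Sigma|^2\le C_0^2n$.

The map $\Pi_eM_t^{\otimes e}$ has rank at most $r$ and norm at most $C_t$. The covariance of $\tilde w^{(e)}$ on $\mathcal H_e$ is $e!\,n^{-e}I$, and $\tilde w^{\otimes e}-\tilde w^{(e)}$ has mean square $O(1/n)$. So $\Pi_e(M_t\tilde w)^{\otimes e}$ has mean square at most $C_t'(r/n^e+1/n)$, which tends to zero.

Therefore $\Pi_eV^{\otimes e}\to0$ in probability, jointly in $x$ and $\tilde w$. Along a subsequence, almost surely in $\tilde w$, condition (2) holds and these fields are negligible by Lemma 5(i). Theorem 9 applies. □

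### 3.4 Proofs of Theorem 9 and Lemma 10

Let $\nabla_S$ be the gradient in the price variables. For a field $T$ of order $e$, define $\mathcal D_TH$ by applying $A\mapsto\delta(J^{-1}A)$ successively to each index of $HT$. Integration by parts gives

$$\mathbb E[F\,\mathcal D_TH]=\mathbb E\big[H\langle T,\nabla_S^eF\rangle\big] \tag{6}$$

whenever $F,H,T$ and their derivatives have moments of all orders.

Call an operator $H\mapsto\sum_{l\le e}\langle R_l,\nabla^lH\rangle$ *negligible* if its coefficients $R_l$ are. By Lemma 5, $\mathcal D_T$ is negligible when $T$ is. The same holds for the composition of a negligible operator with an operator that has tame coefficients.

*Proof of Theorem 9.* The proof has four steps. As before, $\gamma$ is the standard normal density.

**Step 1: smooth extremal laws.** Let $\mathcal U=\{u\in1+C_c^\infty(\mathbf R):\inf u>0\}$. Call $u\in\mathcal U$ *admissible* if $u\gamma$ has the same moments of orders $0,\dots,k$ as $\gamma$. We claim that

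$$m^*:=\sup\Big\{\int\phi\,u\gamma:u\text{ admissible}\Big\}\ge\overline m_k(\phi). \tag{7}$$

We may assume $m^*<\infty$. The supremum over $\mathcal U$ with prescribed moments is a concave function of those moments, and the Gaussian moment vector is interior to its domain. A supergradient there is a polynomial $p$ of degree at most $k$ such that

$$\int(\phi-p)u\gamma\le m^*-\mathbb E\,p(Z)\quad\text{for all }u\in\mathcal U.$$

Adding large bumps to $u$ forces $p\ge\phi$. Letting $u\to0$ boundedly and pointwise gives $\mathbb E\,p(Z)\le m^*$. This proves (7).

**Step 2: reduction to two variables.** Let $\mathcal L=\mathcal D_V=X-\partial_v$. Take adjoints in the identity

$$\partial_v\langle V^{\otimes(e-1)},\nabla_S^{e-1}F\rangle=\langle V^{\otimes e},\nabla_S^eF\rangle+\langle\partial_v(V^{\otimes(e-1)}),\nabla_S^{e-1}F\rangle.$$

By Lemma 8, it follows that $\mathcal D_{V^{\otimes e}}-\mathcal D_{V^{\otimes(e-1)}}\mathcal L$ is negligible. With $B=T_d-V^{(d)}$, induction and (b) give

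$$\mathcal D_{T_d}=\mathcal L^d+\mathcal D_B+\mathcal N,\qquad\mathcal D_{T_{d+1}}=\mathcal L^{d+1}+\mathcal N', \tag{8}$$

where $\mathcal N$ and $\mathcal N'$ are negligible.

The field $B$ vanishes on repeated indices, and $\partial/\partial S_i=S_i^{-1}\partial/\partial\log S_i$. Hence $\langle B,\nabla_S^dF\rangle=\langle\tilde B,\nabla^dF\rangle$, where $\tilde B=(J^{-1})^{\otimes d}B$. Consequently

$$\mathcal D_BH=\delta^d(H\tilde B)=\sum_{l=0}^d(-1)^l\binom dl\langle A_l,\nabla^lH\rangle,\qquad A_l=\delta^{d-l}\tilde B. \tag{9}$$

By Lemma 6, all the $A_l$ are diffuse. Put $Y=A_0$. It suffices to prove the theorem along subsequences on which $\mathbb EY^2$ has a limit $c\ge0$.

Since $X$ is affine in $S$ and $d\ge2$, (6) gives $\mathbb E[XY]=0$. Also $\mathbb E\langle A_l,\nabla^lF\rangle=\mathbb E[YF]$ and $\mathbb E\,\partial_vF=\mathbb E[XF]$. By Lemma 6(iii), the following fields are negligible:

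$$\partial_vX-1,\qquad\partial_vY,\qquad\langle A_l,\nabla^lX\rangle,\qquad\langle A_l,\nabla^lY\rangle-c\qquad(1\le l\le d). \tag{10}$$

Let $\varphi$ be the characteristic function of $(X,Y)$. From $X=\delta v$, $Y=\delta A_1$ and (10), we get $\nabla\varphi(t_1,t_2)=-(t_1,ct_2)\varphi+o(1)$, locally uniformly. Thus $(X,Y)\to(Z,\sqrt c\,Z')$ in law, with $Z'$ an independent copy of $Z$.

Take $\chi$ from Lemma 7 for the following negligible fields:

- the coefficients of $\mathcal N$ and $\mathcal N'$;
- the fields in (10) and their first $d$ derivatives under $\partial_v$;
- $|A|^2-\mathbb E|A|^2$, for $A=A_1,\dots,A_d$ and for $A=\nabla^lX,\nabla^lY,\nabla^{l-1}v$ with $1\le l\le d+1$;
- $FF^{\rm T}$, for each flattening $F$ of $A_2,\dots,A_d$;
- $Y$, if $c=0$.

On $\operatorname{supp}\chi$, the fields $A$ in the third item are uniformly bounded, and $[A_l]\to0$ uniformly for $l\ge2$.

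On functions of $(y_1,y_2)$, define the commuting operators $\mathsf a=y_1-\partial_1$ and $\mathsf b=y_2-c\,\partial_2$. Fix $h\in C_c^\infty(\mathbf R^2)$, and put $H=\chi\,h(X,Y)$. We claim that, uniformly on $\mathbf R^n$,

$$\begin{aligned}\mathcal D_{T_d}H&=\chi\cdot\big((\mathsf a^d+\mathsf b)h\big)(X,Y)+o(1),\\ \mathcal D_{T_{d+1}}H&=\chi\cdot(\mathsf a^{d+1}h)(X,Y)+o(1).\end{aligned} \tag{11}$$

Everything vanishes off $\operatorname{supp}\chi$. On it, the derivatives of $H$ up to order $d+1$ are bounded, so $\mathcal NH$ and $\mathcal N'H$ are $o(1)$.

Expanding $\mathcal L^eH$ gives $\chi\cdot(\mathsf a^eh)(X,Y)$ and finitely many products of bounded factors. Each product contains a factor $\partial_v^{i+1}\chi$, $\partial_v^i(\partial_vX-1)$ or $\partial_v^{i+1}Y$ with $0\le i\le d$, and so is $o(1)$.

Now take $l\ge1$ in (9), and expand $\nabla^lH$. Terms containing a derivative of $\chi$ are $o(1)$. Terms containing two or more derivative tensors of $X$ or $Y$ are $O([A_l])=o(1)$. By (10), the remaining terms sum to $c\chi\,\partial_2h(X,Y)+o(1)$. Since $\sum_{l\ge1}(-1)^l\binom dl=-1$, we obtain $\mathcal D_BH=\chi\cdot(\mathsf bh)(X,Y)+o(1)$. With (8), this proves (11).

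**Step 3: a positive density in two variables.** Let

$$\mathcal G=\{(\mathsf a^d+\mathsf b)h+\mathsf a^{d+1}h':h,h'\in C_c^\infty(\mathbf R^2)\}.$$

This space contains the images of $C_c^\infty(\mathbf R^2)$ under $\mathsf{ab}$ and $\mathsf b^2$, because

$$\mathsf{ab}=(\mathsf a^d+\mathsf b)\mathsf a-\mathsf a^{d+1},\qquad\mathsf b^2=(\mathsf a^d+\mathsf b)(\mathsf b-\mathsf a^d)+\mathsf a^{2d}.$$

Fix an admissible $u$. The moments of $(u-1)\gamma$ of order less than $d$ vanish, and $\gamma\,\mathsf a\psi=-(\gamma\psi)'$. Integrating $d$ times gives $u-1=\mathsf a^d\psi$ with $\psi\in C_c^\infty(\mathbf R)$. Fix $\theta\in C_c^\infty(\mathbf R)$ with $0\le\theta\le1$ and $\theta=1$ near zero. Then

$$g_0=(u(y_1)-1)\theta(y_2)+\psi(y_1)\,\mathsf b\theta(y_2)=(\mathsf a^d+\mathsf b)\big(\psi(y_1)\theta(y_2)\big)\in\mathcal G.$$

If $c=0$, take $g=g_0$. Then $1+g(X,Y)=u(X)+o(1)$ on $\operatorname{supp}\chi$.

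If $c>0$, we replace the second term of $g_0$ by one that moves a small mass a long way in $y_2$. Let $\gamma_c$ be the $N(0,c)$ density, and let $\beta\le1$ be a smooth compactly supported probability density. For $\tau>0$ and $M\in\mathbf R$, define $\omega\in C_c^\infty(\mathbf R)$ by

$$\gamma_c\,\mathsf b\omega=-c(\gamma_c\omega)'=\tau\big(\beta(\cdot-M)-\beta\big).$$

Then $\int\omega\gamma_c=\tau M/c$. Choose $\tau$ with $\tau\beta/\gamma_c\le\frac12\inf u$. Then choose $M$ so that $\psi(y_1)\theta(y_2)-\beta(y_1)\omega(y_2)$ integrates to zero against $\gamma(y_1)\gamma_c(y_2)$.

A test function with zero integral is the divergence of a smooth compactly supported vector field. So this difference equals $\mathsf ah+\mathsf bh'$ for test functions $h,h'$, and its image under $\mathsf b$ lies in $\mathcal G$. Subtracting that image from $g_0$ gives

$$g=(u(y_1)-1)\theta(y_2)+\beta(y_1)\,\mathsf b\omega(y_2)\in\mathcal G,\qquad1+g\ge\tfrac12\inf u.$$

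In both cases, with $\bar\theta=\mathbb E\,\theta(\sqrt c\,Z')$,

$$\mathbb E\,g(y_1,\sqrt c\,Z')=\bar\theta\,(u(y_1)-1). \tag{12}$$

**Step 4: the distribution.** Write $g=(\mathsf a^d+\mathsf b)h+\mathsf a^{d+1}h'$, and define

$$\rho=1+\mathcal D_{T_d}\big(\chi\,h(X,Y)\big)+\mathcal D_{T_{d+1}}\big(\chi\,h'(X,Y)\big).$$

By (11), $\rho=1+\chi\,g(X,Y)+o(1)$ uniformly. Hence $\rho>0$ everywhere for large $n$.

Let $F=\exp(\mathrm it\,a\cdot S)$, where $a$ is some $w^j$ or a coordinate vector. Then $\nabla_S^eF$ is a multiple of $a^{\otimes e}$. It is orthogonal to $T_e$, by (a) or by the definition of $\mathcal H_e$. So (6) gives $\mathbb E[\rho F]=\mathbb EF$ exactly. The case $t=0$ shows that $\rho$ is a probability density. The other values of $t$ show that the law of $S$ under $\rho$ is feasible for (U).

By (12) and uniform integrability, the objective value $\mathbb E[\rho\,\phi(X)]$ tends to $\int\phi\gamma+\bar\theta\int\phi\,(u-1)\gamma$. We may take $\bar\theta$ arbitrarily close to one, and (7) completes the proof. □

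*Proof of Lemma 10.* In this proof, expectations are over the baskets, and $\mathbb E'$ is conditional on $w^1,\dots,w^{j-1}$. We may assume that $|\Theta|=1$ and that $n$ is large.

The tensor $W_j=(w^j)^{(d)}/\sqrt{d!D}$ has covariance $I/D$ on $\mathcal H_d$. By hypercontractivity, any linear map $\Lambda$ determined by the earlier baskets satisfies

$$\big(\mathbb E'|\Lambda W_j|^p\big)^{1/p}\le C_p|\Lambda|/\sqrt D. \tag{13}$$

Put $\Theta_j=P_j\Theta$ and $G_j=P_{j-1}W_j$. Let $\alpha_j$ be the contraction of $W_j$ with the first $d$ indices of $\Theta_{j-1}$. By (13), the conditional $L^p$ norms of $|G_j|$ and $\sqrt D|\alpha_j|$ are bounded. Almost surely $P_j$ has rank $D-j$, and

$$\Theta_j=\Theta_{j-1}-\frac{G_j\otimes\alpha_j}{|G_j|^2},\qquad\mathbb E'[G_j\otimes\alpha_j]=\frac{\Theta_{j-1}}D,\qquad\mathbb E'|G_j|^2=\lambda_{j-1}.$$

Summing the increments of $\Theta_j/\lambda_j$ gives $\mathcal R\Theta=\sum_{j\le r}(\xi_j+\eta_j)$, where

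$$\xi_j=\frac{\Theta_{j-1}/D-G_j\otimes\alpha_j}{\lambda_{j-1}\lambda_j},\qquad\eta_j=\frac{G_j\otimes\alpha_j}{\lambda_j}\Big(\frac1{\lambda_{j-1}}-\frac1{|G_j|^2}\Big).$$

*The terms $\eta_j$.* As a function of $w^j$, $|G_j|^2$ is a polynomial of degree $2d$ whose gradient has norm at most $C|w^j|^{2d-1}/D$. By Poincaré's inequality, its conditional variance is $O(1/n)$. By hypercontractivity, $\big||G_j|^2-\lambda_{j-1}\big|\le n^{-1/4}$ outside an event of conditional probability $O(n^{-p})$, for every $p$.

Outside this event, the last factor in $\eta_j$ is $O(n^{-1/4})$. On it, $|\eta_j|\le C(1+|G_j||\alpha_j|)$, because $|\Theta_j-\Theta_{j-1}|\le1$. Hence $\mathbb E'|\eta_j|^2\le Cn^{-1/2}/D$.

For a unit tensor $\Theta'$ of the same order as $\Theta$, the contraction of $G_j$ with $\Theta'$ has conditional mean square at most $1/D$. By the Cauchy–Schwarz inequality, $|\mathbb E'\langle\eta_j,\Theta'\rangle|\le Cn^{-1/4}/D$. Thus $|\mathbb E'\eta_j|\le Cn^{-1/4}/D$. Splitting $\sum_j\eta_j$ into a martingale and a sum of conditional means gives $\mathbb E|\sum_j\eta_j|\le Cn^{-1/4}$.

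*The terms $\xi_j$.* These are martingale differences with $\mathbb E|\xi_j|^4\le C/D^2$. Regard them as matrices in the given flattening. Then $G_j\otimes\alpha_j$ is a Kronecker product, with $G_j$ of size $n^a\times n^{d-a}$ for some $1\le a\le d-1$.

Let $F$ be a matrix of compatible size determined by the earlier baskets. We have $|(G_j\otimes\alpha_j)F|\le|\alpha_j|\,|(G_j\otimes I)F|$, and the linear map $G\mapsto(G\otimes I)F$ has squared Hilbert–Schmidt norm $n^a|F|^2$. Hölder's inequality and (13) give

$$\mathbb E'|\xi_jF|^2\le\frac{Cn^a|F|^2}{D^2}\le\frac{C|F|^2}{nD}. \tag{14}$$

The final bound also holds for $\xi_j^{\rm T}$.

Put $M_j=\sum_{i\le j}\xi_i$, so that $\mathbb E|M_j|^2\le C$. Then

$$M_rM_r^{\rm T}=\sum_j\xi_j\xi_j^{\rm T}+\Xi+\Xi^{\rm T},\qquad\Xi=\sum_j\xi_jM_{j-1}^{\rm T}.$$

The summands of $\Xi$ are martingale differences, so (14) gives $\mathbb E|\Xi|^2\le C/n$. Using (14) again for the terms with $i\ne j$,

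$$\mathbb E\Big|\sum_j\xi_j\xi_j^{\rm T}\Big|^2=\sum_{i,j}\mathbb E|\xi_j^{\rm T}\xi_i|^2\le\frac{Cr^2}{nD^2}+\frac{Cr}{D^2}\le\frac Cn.$$

Therefore $\mathbb E\|M_r\|_{\rm op}^4\le\mathbb E|M_rM_r^{\rm T}|^2\le C/n$. Together with the bound on $\sum_j\eta_j$, this proves the lemma. □

## 4 Some numerical values

Table 1 evaluates Theorem 1 and Proposition 4 for an at-the-money call, in units of the standard deviation of the target basket. The Black–Scholes price tends to $1/\sqrt{2\pi}\approx0.3989$.

Table 1: Limiting bounds when $N_k\le r\le(1-\epsilon)N_{k+1}$

| $k$ | First threshold in the row | Lower bound | Upper bound |
|---|---|---|---|
| 1 | $N_1=n$ | 0 | $\infty$ |
| 2, 3 | $N_2\sim n^2/2$ | 0 | 0.5000 |
| 4, 5 | $N_4\sim n^4/24$ | 0.2887 | 0.5000 |
| 6, 7 | $N_6\sim n^6/720$ | 0.2887 | 0.4440 |
| 8, 9 | $N_8\sim n^8/40320$ | 0.3332 | 0.4440 |

The table shows an asymmetry between the two bounds that is different from the computational one discussed in [18]. About $n^2/2$ random baskets bring the upper bound within 26% of the model price. The lower bound still tends to zero with $(1-\epsilon)n^4/24$ baskets.

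These values are limits, and we have not established a rate of convergence. We also leave open the behavior when $r/N_{k+1}$ tends to one from below, and the exact limits when there is a dominant market factor or the quoted baskets are long-only.
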